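\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\mH}{\mathcal H}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\Y}{\mathcal Y}
\newcommand{\bR}{\mathbb R}
\newcommand{\ff}{\mathbf f}
\newcommand{\pa}{\partial}
\newcommand{\depth}{\operatorname{depth}}

\title{Exact controllability for the wave equation on finite quantum graphs with non-smooth controls: a short energy proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}

We consider the wave equation with a real, edgewise continuous potential on a finite metric graph, with Kirchhoff-Neumann conditions at the interior vertices and Dirichlet conditions at the boundary. The graph is given an acyclic orientation. Neumann controls of class $(H^1)'$ act at the interior sources. Dirichlet controls of class $L^2$ act at the boundary sources and on all but one of the edges leaving each interior vertex. A theorem of Avdonin and Edward states that, if zero is not an eigenvalue, this system is exactly controllable in time $2T$ for every $T>T_*$, where $T_*$ is computed from a decomposition of the graph into paths. We give a short, self-contained proof by energy inequalities and duality. It also covers $T=T_*$ and allows a zero eigenvalue.

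\section{Introduction}

For the equation $u_{tt}-u_{xx}+q(x)u=0$ on a metric graph, the controls needed for exact controllability depend on the topology of the graph. On a tree it suffices to act at all boundary vertices but one; see \cite{S,LLS,DZ}, and \cite{AZ} for the sharp time. When there are cycles, boundary controls are not enough \cite{AI}. Avdonin and Zhao \cite{AZ2} showed how an acyclic orientation can be used to place interior controls on an arbitrary finite graph. They proved exact controllability with $H^1$ Dirichlet and $L^2$ Neumann controls.

Avdonin and Edward \cite{AE} lowered the regularity of the controls by one derivative. Their main result is \cite[Theorem 3]{AE}; all our references are to the arXiv version of that paper. It assumes that zero is not an eigenvalue and that $T>T_*$, where $T_*$ is the largest depth of an edge in a path decomposition. It asserts that every state in the space $\mH\times(\mH^1_0)'$ defined below can be reached at time $2T$. Their proof builds shape controls and smooth velocity controls from Goursat kernels and Volterra equations. It then differentiates the velocity controls twice, and joins the two kinds of controls through a moment problem.

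In this paper we derive their theorem from an observability inequality, which we prove by one induction over the vertices. No representation of solutions, integral equation, moment problem or spectral asymptotics is needed, and the potential enters the estimates only through Gronwall's inequality. The theorem is obtained for $T\geq T_*$ and with no condition on the spectrum. Well-posedness in $\mH\times(\mH_0^1)'$ also receives a short proof. On the other hand, we do not construct the controls edge by edge. Nor do we address the statements on smooth controls and on the minimal time in \cite[Theorem 2]{AE}, which our proof does not use.

Most of the tools are classical. The duality between control and observation is that of \cite{DR,Lio}, and our trace bound is the usual hidden regularity estimate \cite{Lio}. Sidewise energy estimates, in which $x$ serves as the evolution variable, can be found in \cite{Z}. Passing an estimate through a vertex, from all incident edges but one to the remaining edge, is the standard method on trees \cite{S,LLS,DZ}; see \cite{BY} for observability on trees with a potential. The work closest to ours in method is that of Ammari, Duca, Joly and Le Balc'h \cite{ADJL}, who apply this scheme to general graphs with controls distributed on an open set. The combined use of forward and sidewise problems is familiar from \cite{Li}.

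In the present setting the standard scheme does not give the time $T_*$. At each vertex it retains only the shortest of the time intervals supplied by the incoming edges. It therefore requires $T$ to be at least the length of the \emph{longest} directed path, which can exceed $T_*$. Our additional step is the following. The displacement at a vertex is estimated along a \emph{shortest} path from the sources. The derivatives on all incoming edges are then estimated, on the same time interval, by an energy balance on a part of the graph upstream of the vertex. Energy can enter this part only at the vertex itself and at observed points.

Section 2 describes the control system, collects the energy estimates and proves well-posedness. Section 3 specifies the positions of the controls and the control time, and proves the observability inequality. Exact controllability is deduced in Section 4.

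\section{Well-posedness}

\subsection{Preliminaries}

Let $\Omega$ be a finite connected metric graph with vertex set $V$ and edges $e_j$, $j\in J\neq\emptyset$. Multiple edges are allowed, and loops are not. We identify $e_j$ with $(0,l_j)$. This directs the edge from its {\bf tail} $a_j\in V$, where $x=0$, to its {\bf head} $b_j\in V$, where $x=l_j$. For $v\in V$ put
$$J^+(v)=\{j:a_j=v\},\qquad J^-(v)=\{j:b_j=v\},\qquad J(v)=J^+(v)\cup J^-(v).$$
The boundary $\Gamma$ is the set of vertices of degree one. We write $y_j$ for the restriction of a function $y$ to $e_j$, and set $\pa y_j(a_j)=y_j'(0)$ and $\pa y_j(b_j)=-y_j'(l_j)$. All functions are real; complex targets are handled by separating real and imaginary parts.

Let $\mH=L^2(\Omega)$, with inner product $(\cdot,\cdot)$. Let $\mH^1$ consist of the continuous functions on $\Omega$ that are $H^1$ on each edge and vanish on $\Gamma$. Let $\mH^2$ consist of those $y\in\mH^1$ that are $H^2$ on each edge and satisfy
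\begin{equation}\label{KN}
\sum_{j\in J(v)}\pa y_j(v)=0,\qquad v\in V\setminus\Gamma .
\end{equation}
Fix a real potential $q$ with $q_j\in C[0,l_j]$ for all $j$, and let $Ay=-y''+qy$ with domain $\mH^2$. We use the standard facts that $A$ is self-adjoint and bounded below, has compact resolvent, and has form domain $\mH^1$; see \cite{BK}.

It follows that data $(w(s),w_t(s))\in\mH^1\times\mH$, given at any time $s$, determine a unique solution $w\in C(\bR;\mH^1)\cap C^1(\bR;\mH)$ of $w_{tt}+Aw=0$. We call $w$ a {\bf free wave}. We call it {\bf regular} if its data are finite linear combinations of eigenfunctions of $A$. Such data are dense in $\mH^1\times\mH$, and a regular wave is $C^2$ on each strip $[0,l_j]\times\bR$.

An {\bf active set} is a pair $V^*\subset V\setminus\Gamma$, $J^*\subset J$. The edge $e_j$ is {\bf active} if $j\in J^*$ and {\bf passive} otherwise. An active edge is controlled at its tail, so we put $J^*(v)=J^*\cap J^+(v)$. The control system of \cite{AE} on a time interval $(0,\tau)$ is
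\begin{align}
u_{tt}-u_{xx}+qu&=0\quad\text{in }(\Omega\setminus V)\times(0,\tau),\label{wave}\\
\sum_{j\in J(v)}\pa u_j(v,t)&=\begin{cases}\tilde f_v(t),&v\in V^*,\\ 0,&v\in V\setminus(\Gamma\cup V^*),\end{cases}\label{nc}\\
u_j(v,t)&=\begin{cases}g_v(t)+f_j(t),&j\in J^*(v),\\ g_v(t),&j\in J(v)\setminus J^*(v),\end{cases}\label{dc}\\
u|_{t=0}=u_t|_{t=0}&=0.\label{ic}
\end{align}
Here $g_v=0$ for $v\in\Gamma$, while $g_v$ is not prescribed for $v\notin\Gamma$. Thus $f_j$ is a Dirichlet value at a boundary vertex and a jump at an interior one.

The control $\ff=\big((\tilde f_v)_{v\in V^*},(f_j)_{j\in J^*}\big)$ belongs to the dual $\F^\tau$ of the Hilbert space $\Y(0,\tau)$, where
$$\Y(0,\tau)=H^1(0,\tau)^{|V^*|}\times L^2(0,\tau)^{|J^*|},\qquad
\F^\tau=\big(H^1(0,\tau)'\big)^{|V^*|}\times L^2(0,\tau)^{|J^*|}.$$
Dual pairings are written $\langle\cdot,\cdot\rangle$. As in \cite{AE}, velocities are taken in the dual of
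$$\mH^1_0=\{y\in\mH^1: y(v)=0\text{ for all }v\in V^*\}.$$
The {\bf observation} of a regular wave is
$$Ow=\big((-w(v,\cdot))_{v\in V^*},\ (\pa w_j(a_j,\cdot))_{j\in J^*}\big).$$
Constants $C$ may depend on the graph, the active set, $q$ and the time interval.

\subsection{Energy estimates}

For a regular wave $w$ define
$$\rho=w_t^2+w_x^2+w^2,\qquad \mu=2w_tw_x,\qquad \E_j(t)=\int_0^{l_j}\rho_j(x,t)\,dx,\qquad \E=\sum_{j\in J}\E_j .$$
Thus $\E(t)=\|w(t)\|_{\mH^1}^2+\|w_t(t)\|_{\mH}^2$, which makes sense for every free wave. The equation gives $\rho_t-\mu_x=2(1-q)ww_t$ and $\rho_x-\mu_t=2(1+q)ww_x$. With $K=1+\sup|q|$ we obtain
\begin{equation}\label{local}
|\mu|\le\rho,\qquad |\rho_t-\mu_x|\le K\rho,\qquad |\rho_x-\mu_t|\le K\rho .
\end{equation}
Integrating the second inequality over an edge gives
\begin{equation}\label{edge}
|\E_j'(t)-\mu_j(l_j,t)+\mu_j(0,t)|\le K\E_j(t).
\end{equation}
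At every vertex $v$ we have
\begin{equation}\label{flux}
\sum_{j\in J^-(v)}\mu_j(l_j,t)=\sum_{j\in J^+(v)}\mu_j(0,t).
\end{equation}
For $v\notin\Gamma$ this is \eqref{KN} multiplied by $2w_t(v,t)$, and for $v\in\Gamma$ both sides vanish. Summing over the edges, we find $|\E'|\le K\E$. Hence
\begin{equation}\label{growth}
\E(t)\le e^{K|t-s|}\E(s),\qquad s,t\in\bR .
\end{equation}

\begin{lemma}\label{interval}
Let $w$ be a regular wave and let $j\in J$.

A) If $r>0$ and $y\in\{0,l_j\}$, then
$$\int_{|t|<r}\rho_j(y,t)\,dt\le\Big(2+2Kr+\frac{2r}{l_j}\Big)\max_{|t|\le r}\E_j(t).$$

B) If $r\ge l_j$, then
$$\max\Big\{\E_j(0),\ \int_{|t|<r-l_j}\rho_j(l_j,t)\,dt\Big\}\le e^{Kl_j}\int_{|t|<r}\rho_j(0,t)\,dt .$$
\end{lemma}

\begin{proof}
We write $l,\rho,\mu$ for $l_j,\rho_j,\mu_j$.

A) Let $N(x)=\int_{|t|<r}\rho(x,t)\,dt$. By \eqref{local}, $|N'(x)|\le\rho(x,r)+\rho(x,-r)+KN(x)$. The claim follows from this, since
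$$N(y)\le \frac1l\int_0^lN\,dx+\int_0^l|N'|\,dx,\qquad \int_0^lN\,dx\le2r\max_{|t|\le r}\E_j(t).$$

B) Let $F(x)=\int_{|t|<r-x}\rho(x,t)\,dt$ for $0\le x\le l$. By \eqref{local},
$$F'(x)\le-(\rho-\mu)(x,r-x)-(\rho+\mu)(x,x-r)+KF(x)\le KF(x).$$
So $F(x)\le e^{Kx}F(0)$, and $x=l$ gives the bound at the head of the edge. Next, \eqref{local} implies $|(\pa_x\mp\pa_t)(\rho\pm\mu)|\le2K\rho$. Integration along the segment from $(0,\pm x)$ to $(x,0)$ gives
$$(\rho\pm\mu)(x,0)\le2\rho(0,\pm x)+2K\int_0^x\rho(\xi,\pm(x-\xi))\,d\xi .$$
We average these two inequalities and integrate over $0<x<l$. As $l\le r$, the result is
\[\E_j(0)\le F(0)+K\int_0^lF(\xi)\,d\xi\le e^{Kl}F(0).\qedhere\]
\end{proof}

Part A and \eqref{growth} show that
\begin{equation}\label{adm}
\|Ow\|^2_{\Y(0,\tau)}\le C\,\E(s),\qquad 0\le s\le\tau .
\end{equation}
By density, $O$ extends to all free waves, and \eqref{growth} and \eqref{adm} hold for them too.

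\subsection{The controlled system}

Call a control {\bf smooth} if all its components lie in $C_c^\infty(0,\tau)$. Smooth controls are dense in $\F^\tau$, because $\Y(0,\tau)$ is reflexive and none of its nonzero elements annihilates them all. By a {\bf strong solution} we mean a solution $u\in C^2([0,\tau];\mH)$ with $u_j\in C([0,\tau];H^2(0,l_j))$ for all $j$. Let $\chi_s$ be the indicator function of $[0,s]$.

\begin{thm}\label{wp}
For every smooth control $\ff$, the system \eqref{wave}--\eqref{ic} has a unique strong solution $u^\ff$. The map $\ff\mapsto u^\ff$ extends uniquely to a bounded operator
$$\F^\tau\to C([0,\tau];\mH)\cap C^1([0,\tau];(\mH^1_0)').$$
If $\ff\in\F^\tau$, $s\in[0,\tau]$, and $w$ is a free wave with $w(s)\in\mH^1_0$, then $\chi_sOw\in\Y(0,\tau)$ and
\begin{equation}\label{green}
\langle u_t^\ff(s),w(s)\rangle-(u^\ff(s),w_t(s))=\langle\ff,\chi_sOw\rangle .
\end{equation}
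\end{thm}

\begin{proof}
Let $\ff$ be smooth. For each of its components choose an edgewise smooth function $\eta_v(x)$ or $\eta_j(x)$ that satisfies \eqref{nc}, \eqref{dc} with this component equal to $1$ and the others equal to $0$. The substitution $u=y+\sum\tilde f_v\eta_v+\sum f_j\eta_j$ turns the system into $y_{tt}+Ay=h$, with zero initial data and $h\in C_c^\infty((0,\tau);\mH)$. Duhamel's formula gives a solution $y\in C^2([0,\tau];\mH)\cap C([0,\tau];\mH^2)$, and hence a strong solution $u$.

For any strong solution $u$ and any regular wave $w$, integration by parts and the vertex conditions give
$$\frac{d}{dt}\big[(u_t,w)-(u,w_t)\big]=\sum_{v\in V}\sum_{j\in J(v)}\big(u_j\,\pa w_j-w\,\pa u_j\big)(v,t)=\ff(t)\cdot Ow(t).$$
Therefore
$$(u_t(s),w(s))-(u(s),w_t(s))=\int_0^s\ff\cdot Ow\,dt.$$
By \eqref{adm} this holds for all free waves. In particular, $u$ is unique.

Suppose now that $w(s)\in\mH_0^1$. The $H^1$ components of $Ow$ then vanish at $t=s$, so they remain in $H^1(0,\tau)$ after multiplication by $\chi_s$. Thus $\chi_sOw\in\Y(0,\tau)$, with norm at most that of $Ow$, and \eqref{green} holds for smooth $\ff$. The pair $(w(s),w_t(s))\in\mH_0^1\times\mH$ is arbitrary, so \eqref{adm} yields
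$$\max_{0\le s\le\tau}\big(\|u(s)\|_{\mH}+\|u_t(s)\|_{(\mH_0^1)'}\big)\le C\|\ff\|_{\F^\tau}.$$
The remaining assertions follow from the density of smooth controls.
\end{proof}

\begin{remark}
The function $u^\ff$ is the weak solution in the sense of \cite{AE}. Indeed, let $p\in L^1(0,\tau;\mH)$, and let $W$ solve $W_{tt}+AW=p$ with zero data at $t=\tau$. Let $w^s$ be the free wave with data $(0,p(s))$ at time $s$. Duhamel's formula reads $W=-\int_0^\tau\chi_sw^s\,ds$, so $OW=-\int_0^\tau\chi_sOw^s\,ds$ in $\Y(0,\tau)$. Taking $w=w^s$ in \eqref{green} and integrating in $s$ gives $\int_0^\tau(u^\ff,p)\,ds=\langle\ff,OW\rangle$. This is the defining identity \cite[(2.19)]{AE}, and it determines $u^\ff$ uniquely.
\end{remark}

\section{Observability on graphs}

\subsection{Geometric preliminaries}

From now on the orientation of $\Omega$ is {\bf acyclic}, that is, it has no directed cycle. We can then fix a total order on $V$ in which $a_j$ precedes $b_j$ for every $j$. A vertex $v$ is a {\bf source} if $J^-(v)=\emptyset$, and a {\bf sink} if $J^+(v)=\emptyset$. The controls are placed as in \cite[Definition 3.3 and Example 3.4]{AE}, which follow \cite{AZ2}.

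\begin{definition}
The active set is {\bf single-track (ST)} if
\begin{enumerate}
\item $V^*$ is the set of sources that are not in $\Gamma$;
\item every edge with tail in $\Gamma$ is active;
\item every vertex that is neither a sink nor in $\Gamma$ is the tail of exactly one passive edge.
\end{enumerate}
\end{definition}

Every vertex $v$ can be reached from a source by a directed path. Let $d(v)$ be the least length of such a path, with $d(v)=0$ if $v$ is a source. We will work with the time
\begin{equation}\label{T0}
T_0=\max_{j\in J}\big(d(a_j)+l_j\big).
\end{equation}

The time in \cite{AE} is defined through a {\bf tangle-free path union} $U$. This is a partition of the edges into directed paths, subject to conditions of which we need only one:
\begin{itemize}
\item[(TF)] If one path of $U$ ends at $v$ and another starts at $v$, then some edge entering $v$ is not the last edge of its path.
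\end{itemize}
One sets $T_*=\max_j\depth(e_j)$, where
$$\depth(e_j)=\begin{cases}l_j,&\text{if $e_j$ is the last edge of its path},\\ l_j+\max_{k\in J^+(b_j)}\depth(e_k),&\text{otherwise.}\end{cases}$$
Path unions are needed only for the following comparison.

\begin{lemma}\label{times}
For every tangle-free path union, $T_0\le T_*$.
\end{lemma}

\begin{proof}
Since $l_j\le\depth(e_j)$, it suffices to show that $d(a_j)+\depth(e_j)\le T_*$ for all $j$. We use induction on $v=a_j$. The inequality is clear if $v$ is a source. Otherwise some edge $e_m$ entering $v$ is not the last edge of its path. Indeed, if all of them were last edges, the path containing $e_j$ would start at $v$, contrary to (TF). Hence
\[d(v)+\depth(e_j)\le d(a_m)+l_m+\depth(e_j)\le d(a_m)+\depth(e_m)\le T_*.\qedhere\]
\end{proof}

\begin{example}
Let $e_1,e_2$ lead from two boundary sources to a vertex $v$, and let $e_3$ lead from $v$ to a boundary sink. Take $l_1=\epsilon<1$ and $l_2=l_3=1$. For the paths $(e_1,e_3)$ and $(e_2)$ we have $T_*=T_0=1+\epsilon$. Suppose we observe for $|t|<T_0$. To treat $e_3$ by Lemma \ref{interval}B, we need the traces at $v$ for $|t|<1$. The same lemma supplies them on this interval for $e_1$, but only for $|t|<\epsilon$ for $e_2$. The proof of (ii) below recovers the rest.
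\end{example}

\subsection{Proof of observability}

\begin{thm}\label{obs}
Let the orientation be acyclic, let the active set be ST, and let $T\ge T_0$. Then every free wave satisfies
$$\E(s)\le C\|Ow\|^2_{\Y(0,2T)},\qquad 0\le s\le 2T.$$
\end{thm}

\begin{proof}
By \eqref{growth}, \eqref{adm}, density and a shift of time, it is enough to prove $\E(0)\le C\|Ow\|^2_{\Y(-T,T)}$ for regular waves. Suppose this fails. Then there is a sequence of regular waves with
\begin{equation}\label{seq}
\E(0)=1,\qquad\|Ow\|_{\Y(-T,T)}\to0 .
\end{equation}
We omit the index of the sequence; all limits below are taken along it. By \eqref{growth} and Lemma \ref{interval}A, the traces of $w_t$ and $w_x$ at the ends of all edges are bounded in $L^2(-T,T)$. Since $\mu=2w_tw_x$, the Cauchy--Schwarz inequality and \eqref{seq} give
\begin{equation}\label{active}
\mu_j(0,\cdot)\to0\ \text{ in }L^1(-T,T),\qquad j\in J^*.
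\end{equation}

Put $r(v)=T-d(v)$, so that $l_j\le r(a_j)\le T$ for all $j$ by \eqref{T0}. We claim that, for every vertex $v$,
\begin{equation}\label{claim}
\int_{|t|<r(v)}\rho_j(0,t)\,dt\to0,\qquad j\in J^+(v).
\end{equation}
By Lemma \ref{interval}B, the claim at $v$ implies $\E_j(0)\to0$ for $j\in J^+(v)$. The claim at all vertices therefore gives $\E(0)\to0$, which contradicts \eqref{seq}.

We prove \eqref{claim} by induction. Fix $v$, assume the claim at all preceding vertices, and write $r=r(v)$. If $v$ is a sink, there is nothing to prove. If $v$ is a source in $\Gamma$, then $w(v,\cdot)=0$ and the only edge at $v$ is active, so \eqref{claim} follows from \eqref{seq}. In all other cases $v\notin\Gamma$, exactly one passive edge leaves $v$, and it suffices to show that
\begin{itemize}
\item[(i)] $w(v,\cdot)\to0$ in $H^1(-r,r)$;
\item[(ii)] $\pa w_k(v,\cdot)\to0$ in $L^2(-r,r)$ for every $k\in J^-(v)$.
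\end{itemize}
Indeed, $\pa w_j(v,\cdot)\to0$ in $L^2(-r,r)$ on the active outgoing edges by \eqref{seq}. By (ii) and \eqref{KN}, the same then holds on the passive one. Together with (i), this is \eqref{claim}.

If $v$ is a source, then $v\in V^*$, so (i) follows from \eqref{seq} and (ii) is vacuous. Assume that $v$ is not a source.

\smallskip
\emph{Proof of} (i). Let $e_m$ be the last edge of a shortest directed path from the sources to $v$. Then $d(v)=d(a_m)+l_m$, that is, $r=r(a_m)-l_m$. The claim at $a_m$ and Lemma \ref{interval}B give $\int_{|t|<r}\rho_m(l_m,t)\,dt\to0$, which implies (i).

\smallskip
\emph{Proof of} (ii). Let $B$ consist of $v$ and all vertices from which a directed path of passive edges leads to $v$. Put
$$\E_B(t)=\sum_{j:\,b_j\in B}\E_j(t).$$
The tail of every edge in this sum precedes $v$. Hence $\E_B(0)\to0$ by the inductive hypothesis.

Sum \eqref{edge} over these edges and apply \eqref{flux} at each vertex of $B$. This gives
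\begin{equation}\label{balance}
|\E_B'-\Phi|\le K\E_B,\qquad\text{where}\quad\Phi(t)=\sum_{j:\,a_j\in B}\mu_j(0,t)-\sum_{j:\,b_j\in B}\mu_j(0,t).
\end{equation}
Edges with both ends in $B$ cancel in $\Phi$. A passive edge with head in $B$ has its tail in $B$, by the definition of $B$. A passive edge with tail in $B\setminus\{v\}$ has its head in $B$, because it is the only passive edge leaving that vertex. So each edge that does not cancel is either active or has tail $v$.

For the active edges we have \eqref{active}. For an edge with tail $v$, the function $\mu_j(0,\cdot)=2w_t(v,\cdot)\,\pa w_j(v,\cdot)$ tends to zero in $L^1(-r,r)$, by (i) and the boundedness of the traces. Thus $\Phi\to0$ in $L^1(-r,r)$. Gronwall's inequality, applied to \eqref{balance} forward and backward from $t=0$, gives
$$\max_{|t|\le r}\E_B(t)\le e^{Kr}\big(\E_B(0)+\|\Phi\|_{L^1(-r,r)}\big)\to0 .$$
For $k\in J^-(v)$ we have $\E_k\le\E_B$, so Lemma \ref{interval}A yields (ii). This completes the induction.
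\end{proof}

\section{Exact controllability on graphs}

The following statement contains \cite[Theorem 3]{AE}.

\begin{thm}\label{main}
Let $\Omega$ and $q$ be as in Section 2.1. Let the orientation be acyclic, let the active set be ST, and let $T\ge T_0$. The last condition holds whenever $T\ge T_*$ for some tangle-free path union. Then for every $(\phi,\psi)\in\mH\times(\mH_0^1)'$ there is a control $\ff\in\F^{2T}$ such that
$$u^\ff(\cdot,2T)=\phi,\qquad u_t^\ff(\cdot,2T)=\psi,\qquad \|\ff\|_{\F^{2T}}\le C\big(\|\phi\|_{\mH}+\|\psi\|_{(\mH_0^1)'}\big).$$
\end{thm}

\begin{proof}
The assertion about $T_*$ is Lemma \ref{times}. For free waves $w$ with $w(2T)\in\mH_0^1$, consider
$$Ow\longmapsto\langle\psi,w(2T)\rangle-(\phi,w_t(2T)).$$
By Theorem \ref{obs}, this is a well defined linear functional on a subspace of $\Y(0,2T)$, of norm at most $C(\|\phi\|_{\mH}+\|\psi\|_{(\mH_0^1)'})$. Extend it, with the same norm, to an element $\ff$ of $\Y(0,2T)'=\F^{2T}$. By \eqref{green} with $s=\tau=2T$,
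$$\langle u_t^\ff(2T)-\psi,w(2T)\rangle-(u^\ff(2T)-\phi,w_t(2T))=0 .$$
Since $(w(2T),w_t(2T))$ is an arbitrary element of $\mH_0^1\times\mH$, the theorem follows.
\end{proof}

In \cite{AZ,AE}, odd and even reflections lead from shape and velocity controllability to exact controllability. Here they can be used in the opposite direction.

\begin{cor}
Under the assumptions of Theorem \ref{main}, for every $\phi\in\mH$ and $\psi\in(\mH_0^1)'$ there are $\ff_0,\ff_1\in\F^T$ with $u^{\ff_0}(\cdot,T)=\phi$ and $u_t^{\ff_1}(\cdot,T)=\psi$.
\end{cor}

\begin{proof}
A free wave with $w(T)=0$ is odd about $t=T$, and one with $w_t(T)=0$ is even. In both cases $\|Ow\|^2_{\Y(0,2T)}=2\|Ow\|^2_{\Y(0,T)}$, so $\E(T)\le C\|Ow\|^2_{\Y(0,T)}$. Let $\ff_0\in\F^T$ extend the functional $Ow\mapsto-(\phi,w_t(T))$, defined for the odd waves. Let $\ff_1\in\F^T$ extend $Ow\mapsto\langle\psi,w(T)\rangle$, defined for the even waves with $w(T)\in\mH_0^1$. Now apply \eqref{green} with $s=\tau=T$.
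\end{proof}

\end{document}
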